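\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem*{lwe}{Assumption (LWE)}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bwp}{\textsc{bwp}}

\title{The Polynomial-Time Regret of Adapting to Shifting Intent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the eventful bandit problem, the best search result changes from time to time, and an unknown classifier of the observed context says when. We determine what these contexts are worth to a polynomial-time algorithm when the classifier is a hyperplane with margin $\delta$. With $T$ rounds and $k$ changes, we achieve regret $\min\{\sqrt{kT},\,k+(T/\delta)^{2/3}\}$ up to logarithmic factors, in any dimension. The previous guarantee for algorithms that use the contexts was exponential in the dimension. Under the standard Learning with Errors assumption, we prove that no polynomial-time algorithm improves on our bound by any power of $T$, for polynomially large $k$ and $1/\delta$. The obstacle is computational, since exponential time suffices for regret about $k+\sqrt{T}/\delta$. The gap between $\sqrt T$ and $T^{2/3}$ persists even when the contexts are independent and identically distributed.
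\end{abstract}

\section{Introduction}

In early 2020, people who searched for `corona' stopped looking for beer. A search engine can discover such a shift by repeatedly showing results that used to be bad, but this is expensive. It also observes side signals, such as traffic and news coverage, which may announce the shift. The difficulty is that nobody tells the engine how to read them.

Syed, Slivkins and Mishra~\cite{ssm} formalized this situation as the \emph{eventful bandit problem}. Click probabilities stay fixed except in $k$ of the $T$ rounds, called \emph{events}, and an unknown classifier of the current \emph{context} identifies those rounds. Their algorithm restarts a bandit subroutine whenever an event cannot be ruled out, and its regret is logarithmic in $T$. This caution has a high price. For hyperplanes with margin $\delta$ in dimension $d$, their bound allows $(1+1/\delta)^d$ false alarms. With ordinary labels, the Perceptron learns the same class with $1/\delta^2$ mistakes.

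They asked whether one could use a more efficient classifier that sometimes misses an event, and explore in order to generate labels for it. They also asked whether stronger guarantees hold for contexts drawn from a benign distribution. Both questions concern how much an efficient algorithm can gain from rich contexts. We answer this for hyperplanes.

\medskip\noindent{\bf Contributions.}
Treat the number of results and the gap between them as constants. We show that the optimal regret of polynomial-time algorithms is
\begin{equation}\label{eq:rate}
R^*(T,k,\delta)=\min\bigl\{\sqrt{kT},\;\; k+(T/\delta)^{2/3}\bigr\}.
\end{equation}
The upper bound is unconditional and holds up to logarithmic factors. The first term is the cost of ignoring the contexts. The second is attained by a Perceptron trained on differences between consecutive clicks. Clicks are too noisy to pinpoint an event, and this Perceptron is never given a positive example.

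The lower bound is our main result. It assumes that Learning with Errors (LWE) is hard for polynomial-size circuits. For every constant $\gamma>0$, it matches~\eqref{eq:rate} within a factor $T^{\gamma}$ whenever $k$ and $1/\delta$ are at least $T^\gamma$. It must depend on running time, because we also give an exponential-time algorithm with regret $\tilde O(k+\sqrt T/\delta)$. For $\delta=T^{-\gamma}$, and ignoring factors $T^{O(\gamma)}$, the picture is as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $k\le T^{1/3}$ & $T^{1/3}\le k\le T^{2/3}$ & $k\ge T^{2/3}$\\ \hline
ignoring contexts & $\sqrt{kT}$ & $\sqrt{kT}$ & $\sqrt{kT}$\\
polynomial time (tight under LWE) & $\sqrt{kT}$ & $T^{2/3}$ & $k$\\
exponential time (upper bound) & $\sqrt T$ & $k+\sqrt T$ & $k$
\end{tabular}
\end{center}
Thus, with fewer than $T^{1/3}$ events, contexts that predict every event perfectly may be useless to an efficient algorithm.

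The $T^{2/3}$ barrier holds even for i.i.d.\ contexts. To prove this, we must generate long stretches of seemingly independent contexts that contain \emph{exactly one} event, without knowing the hyperplane. We must also do so for stretches whose endpoints the algorithm chooses after seeing the contexts. The resulting hardness theorem for adaptive inspection (Theorem~\ref{thm:game}) does not mention bandits and may be useful elsewhere.

\section{Related Work}

The closest work is~\cite{ssm}, from which we take the model and the idea of letting exploration train a classifier. We know of no later published improvement to its bound for hyperplanes. Without contexts, regret $\tilde O(\sqrt{kT})$ is achievable~\cite{exp3,ago}, and $\Omega(\sqrt T)$ is unavoidable even with a constant gap~\cite{ssm,gm}. Methods based on change detection, such as the recent~\cite{dal}, look for changes in the rewards and do not learn to predict them.

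Buying labels at random times is the central idea of label-efficient learning~\cite{hp} and apple tasting~\cite{hll,rsrt}, and our audits follow it. In those models a purchased label is exact and a missed positive costs one unit. Here a missed event keeps costing until it is noticed, and noticing it reveals little about when it happened.

Learning from the fact that some member of a bag is positive is called multiple-instance learning. Its sample complexity is logarithmic in the bag size~\cite{st}. For rectangles and arbitrarily dependent bags it is as hard as learning DNF~\cite{als}. With independent instances, however, it reduces to learning with one-sided noise~\cite{bk}, and so takes polynomial time for hyperplanes. Our lower bound therefore concerns a tractable learning problem, and has to locate the amount of data at which it becomes tractable.

Klivans and Sherstov~\cite{ks} expressed lattice-based decryption through quadratic threshold functions; see also~\cite{tiegel,dkmr}. We use their device to obtain a hyperplane. Our treatment of adaptive queries borrows rewinding from zero-knowledge proofs~\cite{gmw}. Computational separations between interactive and supervised learning are known for specially constructed classes~\cite{gmr,bpds}. Our separation concerns a standard class and identifies the exact regret exponent.

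\section{Problem Formulation and Preliminaries}
\label{sec:prelim}

There are $n$ arms (search results) and $T$ rounds. An \emph{instance}, fixed before play begins, consists of contexts $x_t\in\mathbb{R}^d$ with $\norm{x_t}\le1$ and click probabilities $p_t\in[0,1]^n$. In round $t$ the algorithm sees $x_t$, pulls an arm $i_t$, and receives a click with probability $p_t(i_t)$. Its \emph{regret} is $\E\sum_t(\max_i p_t(i)-p_t(i_t))$. A round $t\ge2$ is an \emph{event} if $p_t\ne p_{t-1}$.

Given $\eps\in(0,1]$, let $\theta=\lceil C\eps^{-1}\log T\rceil$ for a large absolute constant $C$. Let $L$ be the least even integer that is at least $4n\theta/\eps$. Thus $L=\Theta(n\eps^{-2}\log T)$. We assume $L\le T$ and $1\le k\le T$.

\begin{defn}
An instance is {\bf valid} for parameters $(k,\delta,\eps)$ if:
\begin{enumerate}
\item[(i)] some unit vector $w^*$ has $w^*\cdot x_t\ge\delta$ at events and $w^*\cdot x_t\le-\delta$ in all other rounds;
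\item[(ii)] in each round the best arm leads all others by at least $\eps$, and each event changes the best arm;
\item[(iii)] there are at most $k$ events, and any two are at least $3L$ rounds apart.
\end{enumerate}
\end{defn}

Up to constants, these are the assumptions of~\cite{ssm}, with a single $\eps$ bounding both their minimum shift and their minimum suboptimality. An offset in the hyperplane can be absorbed into an extra coordinate. The parameters are known to the algorithm.

Our algorithms divide time into \emph{blocks} of $L$ rounds. We ignore a final partial block, at a cost of $L$. In an \emph{exploring} block, arms are pulled uniformly at random, and afterwards the arm with the most clicks in that block becomes the \emph{incumbent}. In any other block the incumbent is pulled throughout.

For an exploring round, let $z_t\in\{0,1\}^n$ indicate the arm that was clicked, if any. Then $\E z_t=p_t/n$. Put $\beta=T^{-10}$. For large $C$ we have $\theta\ge12$ and $2^{-\theta/4}\le\beta$. Moreover, over at most $3L$ exploring rounds with fixed signs $\sigma_t$,
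\begin{equation}\label{eq:conc}
\Pr\Bigl[\,\bigl\lVert\textstyle\sum_t\sigma_t(z_t-p_t/n)\bigr\rVert_\infty>\theta/4\Bigr]\le\beta .
\end{equation}
This is Bernstein's inequality, since each coordinate has variance at most $3L/n=O(\theta/\eps)$. As $\eps L/n\ge4\theta$, an exploring block on which $p_t$ is constant makes the best arm the incumbent with probability at least $1-\beta$.

For lower bounds, an algorithm of \emph{running time} $T^c$ is a randomized Boolean circuit of that size. All our contexts have rational coordinates. We ignore the exponentially small errors of sampling with random bits. Let $\chi$ be the distribution on the integers in $[-\lambda,\lambda]$ with $\chi(e)\propto\exp(-e^2/4\lambda)$.

\begin{lwe}
Let $s\sim\chi^\lambda$, and fix a modulus polynomial in $\lambda$. Circuits of size polynomial in $\lambda$ have advantage $\lambda^{-\omega(1)}$ in distinguishing independent samples $(a,\,a\cdot s+e)$ from uniform ones. Here $a$ is a uniform vector of $\lambda$ residues and $e\sim\chi$.
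\end{lwe}

This is the usual short-secret form of LWE, which is supported by reductions from worst-case lattice problems~\cite{regev,acps,prs}. We use it for just one modulus, of order $\lambda^5$.

\section{Bandit with Perceptron}
\label{sec:bwp}

We would like to run the Perceptron, explore whenever it predicts an event, and train it on occasional audits. Two things stand in the way. First, an audit locates an event only approximately, and the neighboring contexts are negative. We therefore weight each $x_t$ by the difference $z_t-z_{t-1}$, whose mean is zero except at the event itself. Second, these differences are noisy even when nothing happens, and the accumulated noise would swamp the rare signal. We therefore pass them through a gate, chosen so that every audit contributes signal in proportion to its noise.

\subsection{The algorithm}

An \emph{audit} is an interval $I$ of three consecutive exploring blocks. Let $\sigma_t$ be $-1$ on the first half of $I$ and $+1$ on the second half. Define
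\[
S=\sum_{t\in I}\sigma_tz_t,\qquad S^t=S-\sigma_{t-1}z_{t-1}-\sigma_tz_t,\qquad g(y)=\operatorname{sign}(y)\min\{1,2^{|y|-\theta}\},
\]
where $\operatorname{sign}(0)=1$ and $g$ acts on vectors coordinatewise. The audit outputs
\[
H=\norm{g(S)}_\infty,\qquad V=\sum_{t:\;t-1,\,t\in I}\bigl(g(S^t)\cdot(z_t-z_{t-1})\bigr)\,x_t .
\]

Algorithm \bwp{} (``Bandit with Perceptron'') has a parameter $q$, with $1/q$ an integer. It maintains a vector $w$, initially zero.
\begin{enumerate}
\item Round $t$ raises an \emph{alarm} if $w\cdot x_t>0$.
\item A block is \emph{free} if no audit is in progress when it begins and at least two blocks follow it. At the start of each free block, begin an audit with probability $q$.
\item Update $w$ only at the end of an audit. If the audit had no alarm, set $w\leftarrow w+V$. If its middle block had an alarm, first in round $t$, and $H<1$, set $w\leftarrow w-x_t$. Otherwise leave $w$ unchanged.
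\item A block is \emph{marked} if it is the first block, belongs to an audit, or contains an alarm. Explore in the first block, in audits, in every $(1/q)$-th block, and in the two blocks after each marked block.
\end{enumerate}
This takes $O(n+d)$ arithmetic operations per round on average, on numbers with polynomially many bits.

\subsection{Provable guarantees}

\begin{thm}\label{thm:bwp}
With $1/q=\lceil(\delta^2T/L^5)^{1/3}\rceil$, the regret of \bwp{} on every valid instance is
\[
O\bigl(kL+L^{5/3}(T/\delta)^{2/3}\bigr).
\]
\end{thm}

\begin{remark}
The algorithm does not need to know $k$. To see where the exponent comes from, ignore $L$. Exploration costs $qT$. A missed event costs $1/q$, and only a fraction $q$ of the missed events are audited. The Perceptron needs $\delta^{-2}$ such audits, so the total is $qT+(\delta q)^{-2}$.
\end{remark}

We first analyze a single audit.

\begin{lem}\label{lem:audit}
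For an audit on a fixed interval $I$:
\begin{enumerate}
\item[(i)] If the middle block contains an event, then $\Pr[H=1]\ge1-\beta$. If $p_t$ is constant on $I$, then $\Pr[H\le\beta]\ge1-\beta$ and $\E V=0$.
\item[(ii)] $\E\norm V^2\le576L^2\,\E H$.
\item[(iii)] If $p_t$ changes within $I$, at round $\tau$, then $\E V=\kappa x_\tau$ with $\kappa\ge\E H/L-7\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
There is at most one event in $I$. If $p_t$ changes within $I$ at $\tau$, let $\Delta=p_\tau-p_{\tau-1}$. Then $\E S=f\Delta/n$, where $f\le 3L/2$ is the length of the shorter of the two parts into which the change cuts $I$. If there is no change, $\E S=0$. Since $S^t$ is independent of $z_{t-1}$ and $z_t$, we have $\E V=0$ when there is no change. Otherwise
\[
\E V=\kappa x_\tau,\qquad \kappa=\E\bigl[g(S^\tau)\cdot\Delta/n\bigr].
\]

An event reverses a lead of $\eps$ into a deficit of $\eps$, so $\norm\Delta_\infty\ge\eps$. For an event in the middle block, $f\ge L$, and hence $\norm{\E S}_\infty\ge4\theta$. Part (i) now follows from~\eqref{eq:conc}.

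Since $\norm{S^t-S}_\infty\le2$, the numbers $|g(S^t_i)|$ and $|g(S_i)|$ are within a factor $4$ of each other. Thus $\norm V\le3L\cdot2\cdot4H$. As $H\le1$, part (ii) follows.

For (iii), suppose first that $\norm{S-\E S}_\infty\le\theta/4$. Call coordinate $i$ \emph{strong} if $|\E S_i|>\theta/2$. For a strong coordinate, $S^\tau_i$ has the sign of $\Delta_i$, and $|\Delta_i|/n>\theta/(3L)\ge4/L$. So it contributes at least $|g(S_i)|/L$ to $g(S^\tau)\cdot\Delta/n$. Every other coordinate has $|g(S_i)|\le\beta$, and together these contribute at least $-4\beta$. Either $H$ is attained at a strong coordinate or $H\le\beta$. In both cases $g(S^\tau)\cdot\Delta/n\ge H/L-5\beta$. On the complementary event, which has probability at most $\beta$, the same quantity is at least $-1\ge H/L-2$. Taking expectations gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bwp}]
Assume $L^5\le\delta^2T$, since otherwise the bound exceeds $T$. If block $j-1$ is free, then $w$ is constant during blocks $j-1,j,j+1$. Call block $j$ \emph{exposed} if block $j-1$ is free and one of the following holds:
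\begin{itemize}
\item block $j$ has an event, and these three blocks have no alarm;
\item block $j$ has an alarm, and these three blocks have no event.
\end{itemize}
The instance is fixed, so whether $j$ is exposed is determined before the coin of block $j-1$ is tossed. Hence each exposed block becomes the middle of an audit with conditional probability $q$. Let $X$ be the number of exposed blocks.

We claim that $\E X=O(L^4/(\delta^2q))$. Let $\Lambda=576L^3/\delta$ and $\Phi=\norm{w-\Lambda w^*}^2$. Both $\Lambda$ and $\norm w$ are $O(T)$. Condition on the history at the start of an audit, which determines its alarms.

Suppose there is no alarm. If $p_t$ changes within the audit at $\tau$, then $D=(\Lambda w^*-w)\cdot x_\tau$ satisfies $\Lambda\delta\le D\le O(T)$. By Lemma~\ref{lem:audit}, the expected change in $\Phi$ is
\[
\E\norm V^2-2\kappa D\le-576L^2\,\E H+O(\beta T).
\]
If $p_t$ is constant, the expected change is $\E\norm V^2=O(\beta T)$.

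Suppose instead that the middle block has an alarm, first in round $t$. If the update is made, $\Phi$ changes by at most $1+2\Lambda\,w^*\cdot x_t$. This is at most $-\Lambda\delta$ when $t$ is not an event. When $t$ is an event, the update is made with probability at most $\beta$.

So every audit raises $\Phi$ by at most $O(\beta T)$ in expectation. By Lemma~\ref{lem:audit}(i), an audit whose middle block is exposed lowers $\Phi$ by at least $L^2$ in expectation. Since $\Phi\ge0$, we get $L^2q\,\E X\le\Lambda^2+O(\beta T^2)$, which proves the claim.

Next we count exploring blocks. The expected number of audits is at most $qT/L$. A block with an alarm is exposed unless it is the first block, follows a block that is not free, or is within one block of an event. Hence $O(qT/L+k+\E X)$ blocks explore in expectation.

Finally, consider the remaining rounds. At a cost of $O(1)$, assume that every exploring block with constant $p_t$ finds the best arm. Then the incumbent can be suboptimal only between an event, say in block $j$, and the first exploring block after $j$. If $j$ is exposed, this period has length at most $L/q$. If not, then either $j$ is the last block or one of $j-1,j,j+1$ is marked, so the length is at most $2L$. The total regret is
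\[
O\bigl(qT+kL+(L/q)\,\E X\bigr)=O\bigl(qT+kL+L^5/(\delta q)^2\bigr),
\]
and the choice of $q$ gives the theorem.
\end{proof}

\section{Pseudorandom Contexts}
\label{sec:contexts}

We now construct the contexts for the lower bound. A reduction from LWE does not know the secret, so it cannot produce a positive context on demand. We give it a weaker ability: it can make a \emph{trial}, which is positive with a small probability and looks like a negative context. We then show that trials suffice to imitate a bag with exactly one positive member. Throughout, let
\[
u=8\lambda^2,\qquad \Pi=u(u+1),\qquad Q=4\lambda,\qquad \eta=1/u,\qquad m=\lambda u,\qquad B_*=1600\,\Pi^2m^6\lambda .
\]

\subsection{Hyperplanes from LWE}

Fix a key $s\in\Z^\lambda$ with $\norm s_\infty\le\lambda$. A \emph{pair of type} $j\in\Z_\Pi$ is $(a,b)$, where $a$ is uniform in $\{0,\dots,uQ-1\}^\lambda$ and
\[
b\equiv a\cdot s+e+jQ\pmod{\Pi Q},\qquad e\sim\chi,\qquad -\Pi Q/2\le b<\Pi Q/2 .
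\]
Note that $|a\cdot s+e|\le\lambda^2uQ+\lambda<\Pi Q/2$. Hence $|b-a\cdot s|\le\lambda$ for type $0$. For every other type, $|b-a\cdot s|\ge Q-\lambda=3\lambda$. The key and the pair determine the type.

We use two distributions on types. To draw from $\nu$, choose $\pi\in\{u,u+1\}$, then a nonzero residue modulo $\pi$, then a type with that residue, all uniformly. The \emph{trial} distribution $\mu$ is uniform on the multiples of $u+1$. A nonzero type is nonzero modulo $u$ or modulo $u+1$, so
\begin{equation}\label{eq:types}
\nu(0)=0,\qquad \nu(j)\ge\frac1{2\Pi}\ \text{ for } j\ne0,\qquad \mu(0)=\eta .
\end{equation}
The middle property is the reason for using two moduli. It lets failed trials hide among ordinary negative contexts.

\begin{lem}\label{lem:pseudo}
Assume LWE, and let $s\sim\chi^\lambda$. Consider two oracles that return independent pairs with types drawn from $\nu$ and from $\mu$, respectively. Polynomial-size circuits have negligible advantage in distinguishing them from two oracles that return uniform pairs.
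\end{lem}

\begin{proof}
Both $\nu$ and $\mu$ are mixtures of uniform distributions on classes $\{j:j\equiv r \bmod\pi\}$ with $\pi\in\{u,u+1\}$. To sample a pair for such a class, take an LWE sample $(a',b')$ modulo $\Pi Q$. Reduce $a'$ modulo $\pi Q$ to get $a\in\{0,\dots,\pi Q-1\}^\lambda$. Start over if some coordinate is at least $uQ$, which happens with probability at most $\lambda/u\le1/8$. Now $a$ has the required distribution, and $b'\equiv a\cdot s+e\pmod{\pi Q}$. Choose $b$ uniformly among the residues modulo $\Pi Q$ that are congruent to $b'+rQ$ modulo $\pi Q$. The type of $(a,b)$ is uniform in the class, independently of $a$ and $e$. If instead $(a',b')$ is uniform, then so is $(a,b)$.
\end{proof}

Draw independent keys $s_1,\dots,s_m\sim\chi^\lambda$. A context consists of a \emph{slot} $i\in\{1,\dots,m\}$ and a pair under key $s_i$. It is positive if the pair has type $0$.

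To represent it as a vector, let $v=(a,b,1)$. Write $v\otimes v$ in a group of coordinates reserved for slot $i$, and divide by a fixed $\mathrm{poly}(\lambda)$ so that the norm is at most $1$. The quantity $4\lambda^2-(b-a\cdot s_i)^2$ is linear in $v\otimes v$, with polynomially bounded coefficients. It is at least $3\lambda^2$ on positive contexts and at most $-5\lambda^2$ on negative ones. We add one more coordinate, with unit vector $x^+$, and declare $x^+$ positive and $-x^+$ negative. Concatenating the $m$ linear forms and a final coefficient $1$ shows that \emph{all these contexts have dimension $\mathrm{poly}(\lambda)$ and are separated by one hyperplane with margin $1/\mathrm{poly}(\lambda)$.}

We need three distributions on contexts:
\begin{itemize}
\item $D^-$ has a uniform slot and a type drawn from $\nu$.
\item $D^+$ has type $0$, and has slot $i$ with probability $\eta(1-\eta)^{i-1}/Z$. Here $Z=1-(1-\eta)^m\ge1-e^{-\lambda}$.
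\item $U$ has a uniform slot and a uniform pair. It does not depend on the keys.
\end{itemize}

\subsection{Bags with one positive}

Let $F_B$ be the distribution of $B$ contexts, of which one, at a uniform position, is drawn from $D^+$, and the others independently from $D^-$. We imitate it by the following distribution $F'_B$.

\begin{center}
\fbox{\parbox{.9\textwidth}{Draw $B$ contexts from $D^-$. For $i=1,\dots,m$ in turn, choose a uniform position among those with slot $i$ (if there are any), and redraw its pair with a type from $\mu$. Stop as soon as type $0$ appears.}}
\end{center}

Whether slot $i$ receives a trial depends only on earlier slots, which use other keys. This will allow a hybrid argument. The next lemma shows that the imitation is good even to an observer who knows the keys.

\begin{lem}\label{lem:bag}
Fix the keys and let $B\ge B_*$. There is a set $G$ whose complement has probability $O(m\Pi e^{-\lambda})$ under both $F_B$ and $F'_B$, and on which
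\[
F'_B(x)/F_B(x)=1+O\bigl(\sqrt{B_*/B}+e^{-\lambda}\bigr).
\]
\end{lem}

\begin{proof}
Let $B_{ij}$ count the contexts with slot $i$ and type $j$, and let $B_i=\sum_jB_{ij}$. Let $G$ be the set of sequences with exactly one context of type $0$ and with
\[
|B_{ij}-B\nu(j)/m|\le\sqrt{\lambda B}+m\qquad\text{for all $i$ and all } j\ne0 .
\]
By~\eqref{eq:types}, these inequalities imply $B_{ij}=(1\pm\xi)B\nu(j)/m$, where
\[
\xi=4\Pi m^2\sqrt{\lambda/B}=\frac1{10m}\sqrt{B_*/B}.
\]
In particular, they imply that every slot occurs.

Both distributions arise from an i.i.d.\ sample of $D^-$ by changing at most $m$ positions. By Hoeffding's inequality, the count conditions fail with probability at most $2m\Pi e^{-2\lambda}$. Under $F'_B$, the probability that every slot occurs and every trial fails is at most $(1-\eta)^m\le e^{-\lambda}$. This bounds the probability of the complement of $G$.

Given the slots and types, the contexts have the same conditional distribution under $F_B$ and $F'_B$. So it suffices to compare sequences of slots and types. Take one from $G$, with its positive context in slot $i$. Let $Y$ be the product of $\nu(j)$ over the types at the other $B-1$ positions. The probabilities of this sequence under $F_B$ and $F'_B$ are, respectively,
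\[
\frac{Y}{m^{B-1}}\cdot\frac{\eta(1-\eta)^{i-1}}{BZ}
\qquad\text{and}\qquad
\frac{Y}{m^{B}}\cdot\frac{\eta}{B_i}\prod_{i'<i}\Bigl(\frac1{B_{i'}}\sum_{j\ne0}B_{i'j}\frac{\mu(j)}{\nu(j)}\Bigr).
\]
Their ratio is
\[
\frac{F'_B}{F_B}=Z\cdot\frac{B}{mB_i}\prod_{i'<i}\frac{\sum_{j\ne0}B_{i'j}\,\mu(j)/\nu(j)}{(1-\eta)B_{i'}} .
\]
In each factor of the product, both numerator and denominator equal $(1\pm\xi)(1-\eta)B/m$. Also $B_i=(1\pm2\xi)B/m$, since $m/B\le\xi$. As $m\xi\le1/10$, the ratio is $1+O(m\xi+e^{-\lambda})$.
\end{proof}

\section{The Inspection Game}
\label{sec:game}

Fix an integer $\ell\ge2$ and let $\rho=\ell^{-2}$. Each step of a stream has a hidden label, which is positive with probability $\rho$, independently across steps. A player sees one context per step. After seeing it, the player may \emph{inspect}, and thereby learn the number of positive labels since the previous inspection. The player must inspect at least once every $\ell$ steps. After at most $K$ inspections it accepts or rejects.

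In the \emph{real} game the keys are random, and each context is drawn from $D^+$ or $D^-$ according to its label. In the \emph{blind} game each context is drawn from $U$, independently of the labels.

\begin{thm}\label{thm:game}
Assume LWE. If $\ell$, $K$ and the size of the player are polynomial in $\lambda$, then its acceptance probabilities in the two games differ by at most $O(B_*\sqrt{\rho K})+\lambda^{-\omega(1)}$.
\end{thm}

\begin{remark}
A player who inspects at every step finds a positive context after about $1/\rho$ inspections. By the theorem, no efficient strategy can make use of the contexts with far fewer inspections, although it could cover many positives with them.
\end{remark}

\begin{proof}[Overview of the proof]
We replace $F_B$ by $F'_B$ between consecutive inspections. By Lemma~\ref{lem:bag}, each positive bag costs about $1/B$ in squared Hellinger distance. Short bags are costly but rarely positive, so the cost per inspection is about $\rho$ for every strategy. We do not know $B$ in advance, so we guess it and rewind the player when the guess is wrong. Finally we remove the keys one at a time, from last to first.
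\renewcommand{\qedsymbol}{}
\end{proof}

\begin{proof}[Full proof]
Fix the player's coins, and assume by padding that it inspects exactly $K$ times. A \emph{stage} runs from one inspection to the next. Its outcome is $(x,y)$, where $x=(x_1,\dots,x_B)$ are the contexts seen and $y$ is the answer. Given the earlier stages, let $E_B$ be the set of sequences of length $B$ on which the player next inspects exactly at step $B$.

\emph{Step 1: one stage.} Fix the keys and the earlier stages. Let $\omega_0(B)=(1-\rho)^B$ and $\omega_1(B)=B\rho(1-\rho)^{B-1}$. For $x\in E_B$, the distribution $M$ of a real stage satisfies
\[
M(x,0)=\omega_0(B)\,(D^-)^{\otimes B}(x),\qquad M(x,1)=\omega_1(B)\,F_B(x).
\]
Define a measure $M'$ by replacing $F_B$ with $F'_B$ and giving mass zero to answers $y\ge2$. Then
\[
\norm{\sqrt M-\sqrt{M'}}^2=M(y\ge2)+\sum_{B\le\ell}\omega_1(B)\sum_{x\in E_B}\Bigl(\sqrt{F_B(x)}-\sqrt{F'_B(x)}\Bigr)^2 .
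\]
The first term is at most $(\rho\ell)^2=\rho$. The terms with $B<B_*$ total at most $\sum_{B<B_*}2B\rho\le B_*^2\rho$. By Lemma~\ref{lem:bag} and $\sum_{B\le\ell}\omega_1(B)\le1$, the remaining terms total at most
\[
O(B_*)\cdot\E_M\bigl[\mathbf 1\{y=1\}/B\bigr]+O(m\Pi e^{-\lambda}).
\]
If the positive label occurs at step $t$ of the stage, then $1/B\le1/t$. So the expectation is at most $\sum_{t\le\ell}\rho/t\le\rho(1+\ln\ell)$, whatever the player does. Since $\ell$ is polynomial in $\lambda$, for large $\lambda$ we obtain
\[
\norm{\sqrt M-\sqrt{M'}}\le\zeta,\qquad \zeta=O(B_*\sqrt\rho),
\]
uniformly over keys and histories. We may assume $\zeta\le1/2$, as otherwise there is nothing to prove. By the triangle inequality, $\norm{\sqrt{M'}}$ is within $\zeta$ of $1$. Hence $M'$ has mass at least $1/4$, and its normalization $\widehat M$ satisfies $\norm{\sqrt M-\sqrt{\widehat M}}\le2\zeta$.

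\emph{Step 2: all stages.} It follows that $\sum_{x,y}\sqrt{M\widehat M}\ge1-2\zeta^2$ after every history. By induction on the stages, the corresponding sum over complete transcripts is at least $(1-2\zeta^2)^K\ge1-2K\zeta^2$. So drawing every stage from $\widehat M$ changes the transcript by at most $2\zeta\sqrt K$ in total variation.

\emph{Step 3: sampling a stage.} Choose $(B,y)$ uniformly from $\{1,\dots,\ell\}\times\{0,1\}$. Draw $x$ from $(D^-)^{\otimes B}$ if $y=0$, and from $F'_B$ if $y=1$. Run the player on $x$. If $x\in E_B$, keep $(x,y)$ with probability $\omega_y(B)$. If the attempt is not kept, rewind the player and try again.

A kept outcome has distribution $\widehat M$, and each attempt is kept with probability at least $1/(8\ell)$. We give up after $8\ell\lambda$ attempts, which happens with probability at most $e^{-\lambda}$ per stage. Call the resulting experiment the \emph{simulation}. It takes polynomial time.

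\emph{Step 4: removing the keys.} In \emph{hybrid $i$}, run the simulation with every pair in a slot greater than $i$ replaced by a fresh uniform pair. Hybrid $m$ is the simulation itself.

Hybrids $i$ and $i-1$ are indistinguishable, by the following reduction from Lemma~\ref{lem:pseudo}. Choose $s_1,\dots,s_{i-1}$. In each attempt, choose all the slots, and generate the pairs in slots below $i$ directly. This reveals whether slot $i$ is due a trial. Obtain the pairs of slot $i$ from the $\nu$-oracle, except for the trial, if any, which comes from the $\mu$-oracle. Fill higher slots with uniform pairs. This last step does not require knowing whether the trial in slot $i$ succeeded. Genuine oracles give hybrid $i$, and uniform oracles give hybrid $i-1$. Since $m$ is polynomial, the acceptance probabilities in hybrids $m$ and $0$ differ negligibly.

In hybrid $0$, every attempt draws $x$ from $U^{\otimes B}$. A kept outcome is then a stage of the blind game conditioned on $y\le1$, an event of probability at least $1-\rho$. So hybrid $0$ is within $\min\{1,\rho K\}+Ke^{-\lambda}\le\sqrt{\rho K}+Ke^{-\lambda}$ of the blind game in total variation. Adding the errors proves the theorem.
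\end{proof}

\section{Upper and Lower Bounds}
\label{sec:bounds}

We can now state our main result. Recall the rate $R^*$ from~\eqref{eq:rate}.

\begin{thm}\label{thm:main}
Consider the eventful bandit problem for hyperplanes with margin $\delta$.
\begin{enumerate}
\item[(i)] Some polynomial-time algorithm has regret $O(L^{5/3}R^*(T,k,\delta))$ on every valid instance.
\item[(ii)] Assume LWE. For every $\gamma>0$ there is a constant $\eps>0$ such that the following holds for every $c$ and all large $T$. If $T^\gamma\le k\le T$ and $T^{-1/2}\le\delta\le T^{-\gamma}$, then every algorithm with running time $T^c$ has regret at least $T^{-\gamma}R^*(T,k,\delta)$ on some valid instance with three arms and dimension $\lfloor\delta^{-2}\rfloor$.
\end{enumerate}
\end{thm}

The core of part (ii) is a lower bound for i.i.d.\ contexts. We state it for a horizon $N\le T$, with $L$ still defined from $T$, so that several copies can be placed one after another.

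\begin{thm}\label{thm:iid}
Assume LWE. There is a polynomial $P=P(\lambda)$ with the following property. Fix $\alpha,c>0$, and let $\lambda=\lfloor T^\alpha\rfloor$ and $\eps=1/\lceil3/\alpha\rceil$. For $k_0\ge P$ and $P\le N\le T$ there is a random instance with $N$ rounds, three arms and dimension at most $P$, whose contexts are i.i.d.\ given the keys. With probability $1-o(1)$ it is valid for $(k_0,1/P,\eps)$. Moreover, every algorithm with running time $T^c$ makes at least
\[
\min\{\sqrt{k_0N},\,N^{2/3}\}/P
\]
suboptimal pulls with probability $1-o(1)$. The $o(1)$ terms tend to zero as $T\to\infty$, uniformly in $N$, $k_0$ and the algorithm.
\end{thm}

\begin{remark}
Take $N=T$, $k_0=T^{1/3}$ and $\alpha$ small. We obtain regret $T^{2/3-\gamma}$ for i.i.d.\ contexts with margin $T^{-\gamma}$ in dimension at most $T^\gamma$.
\end{remark}

\begin{proof}
Let $\ell=\lceil\max\{B_*N^{1/3},\,\lambda\sqrt{N/k_0}\}\rceil$, $\rho=\ell^{-2}$ and $W=\lfloor N/(2\ell)\rfloor$. For a large enough polynomial $P$, the contexts of Section~\ref{sec:contexts} have the stated margin and dimension, and
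\begin{equation}\label{eq:params}
\lambda\le\rho N\le k_0/\lambda^2,\qquad N/\ell^3\le B_*^{-3},\qquad W/40\ge\min\{\sqrt{k_0N},N^{2/3}\}/P .
\end{equation}

\emph{The instance.} Draw $N$ labels and contexts as in the real inspection game. Independently overwrite each context by $x^+$ with probability $\lambda\rho$. An overwritten round is a \emph{public} event. Any other round with a positive label is a \emph{hidden} event.

The click probabilities are given by a state, which consists of a \emph{leader} in $\{1,2\}$ and a \emph{level} $h$, initially $0$. The leader has click probability $\min\{1,(h+1)\eps\}$. The other arm in $\{1,2\}$ has $\min\{1,h\eps\}$, and arm $3$ has $0$. Every event switches the leader. A hidden event increases $h$ by one, and a public event resets it to $0$. The property we need is:
\begin{equation}\label{eq:silent}
\text{a hidden event does not change the click probability of the previous leader.}
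\end{equation}

By~\eqref{eq:params} and $L=O(\log T)$, each of the following has probability $o(1)$.
\begin{itemize}
\item There are more than $\min\{k_0,W/40\}$ events, or one in round $1$. The expected number of events is at most $(\lambda+1)\rho N$, and Markov's inequality applies.
\item Two events lie within $3L$ rounds, or a positive label is overwritten. This has probability $O(L\lambda^2\rho^2N)$.
\item Two positive labels lie within $\ell$ rounds. This has probability at most $N\ell\rho^2=N/\ell^3$.
\item Some $1/\eps$ consecutive events are all hidden. This has probability at most $N\lambda^{-1/\eps}$.
\end{itemize}
Call the instance \emph{typical} if none of these occurs. A typical instance is valid.

\emph{The player.} Given a bandit algorithm $\A$, we build a player for the inspection game. It keeps its own copy of the state. In each round it takes the next context, overwrites it with probability $\lambda\rho$, passes it to $\A$, and receives an arm. Call the round \emph{triggered} if it is public or if the arm is not the leader in the player's state.

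The player inspects in triggered rounds and in rounds divisible by $\ell$. After an inspection, it applies to its state as many hidden events as were reported, followed by the public event if there is one. In every round it then draws the click according to its state. It rejects as soon as more than $W/20$ rounds have been triggered, and otherwise accepts after round $N$.

This takes $K=O(N/\ell)$ inspections, so $B_*\sqrt{\rho K}=O(B_*^{-1/2})$. By Theorem~\ref{thm:game}, the acceptance probabilities in the two games differ by $o(1)$.

\emph{The real game.} On a typical instance, the player's state is correct after each inspection and otherwise lags by at most one hidden event. By~\eqref{eq:silent}, all clicks then have the correct distribution. Each triggered round is a public event, is a suboptimal pull, or uncovers a hidden event. So the player accepts whenever the instance is typical and $\A$ makes at most $W/40$ suboptimal pulls. It remains to show that the player accepts with probability $o(1)$ in the blind game.

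\emph{The blind game.} For the analysis, let the player continue after rejecting. Divide the rounds into $W$ windows of length $2\ell$. Call a window \emph{calm} if it has no positive label and no public event, and $\A$ pulls throughout the arm that was the player's leader at its start. Call it \emph{missed} if the same holds except that there is exactly one positive label, in the first half.

The contexts are independent of the labels. By~\eqref{eq:silent}, as long as $\A$ pulls that arm and no public event occurs, its observations have the same distribution in both cases. Hence, conditionally on the past,
\[
\Pr[\text{missed}]=r\Pr[\text{calm}],\qquad r=\frac{\ell\rho}{1-\rho}\in[1/\ell,\,1].
\]
It follows, one window at a time, that $Y=2^{-\#\text{missed}}\,(1+r/2)^{\#\text{calm}}$ has expectation $1$.

All $\ell$ rounds in the second half of a missed window are triggered. Every window that is not calm has a triggered round or a positive label. With probability $1-o(1)$ there are at most $W/40$ positive labels. In that case acceptance implies $\#\text{missed}\le rW/20$ and $\#\text{calm}\ge W/2$. Using $\ln(1+r/2)\ge0.4r$, we get
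\[
\ln Y\ge rW/8\ge\rho N/32\ge\lambda/32 .
\]
By Markov's inequality, this has probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), exploring once every $\lceil\sqrt{T/(kL)}\,\rceil$ blocks, starting with the first, gives regret $O(kL+\sqrt{kTL})=O(L\sqrt{kT})$. Run this algorithm or \bwp{}, whichever has the better bound.

For (ii), choose $\alpha$ so that $P^2\le T^{\gamma/2}$ for large $T$, and take $\eps$ from Theorem~\ref{thm:iid}. Let
\[
J=\bigl\lfloor\min\{(P\delta)^{-2},\,k/(4P)\}\bigr\rfloor\ge1,\qquad N=\lfloor T/(2J)\rfloor,\qquad k_0=\lfloor k/(2J)\rfloor .
\]
Then $N\ge k_0\ge P$. We concatenate $J$ valid instances of length $N$, with contexts in mutually orthogonal groups of coordinates. Between two of them we insert $6L$ rounds with a public event in the middle, and we rename arms $1$ and $2$ in the next instance if needed. All other extra rounds have context $-x^+$. The result has at most $k$ events, margin at least $1/(P\sqrt J)\ge\delta$, and dimension at most $JP\le\delta^{-2}$, which we pad with zeros. So it is valid.

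We choose the $J$ parts in order. Once a prefix is fixed, the algorithm together with a simulation of that prefix has running time $T^{c'}$, where $c'$ depends only on $c$. By Theorem~\ref{thm:iid}, some valid next part has expected regret at least $\frac{\eps}{2P}\min\{\sqrt{k_0N},N^{2/3}\}$. The total regret is therefore at least
\[
\frac{\eps}{8P}\min\bigl\{\sqrt{kT},\,J^{1/3}T^{2/3}\bigr\}\ \ge\ \frac{\eps}{16P^2}\min\bigl\{\sqrt{kT},\,(T/\delta)^{2/3}\bigr\}.
\]
Here we used $J^{1/3}\ge\min\{\delta^{-2/3},k^{1/3}\}/(2P)$ and $k^{1/3}T^{2/3}\ge\sqrt{kT}$.

It remains to obtain the term $k$. Let the best arm have click probability $1$ and the others $0$. Place $\min\{k,\lfloor T/3L\rfloor\}$ events at multiples of $3L$, with contexts $\pm x^+$. At each event, move the best arm to one of the other two at random. Any algorithm errs in each of these rounds with probability at least $1/2$, so some such instance has regret $\Omega(k/L)$. The larger of the two lower bounds is at least $T^{-\gamma}R^*$ for large $T$.
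\end{proof}

Our last theorem shows that the barrier is due to running time. Its proof, in Appendix~\ref{app:exp}, combines weighted majority~\cite{lw} with the expert construction of~\cite{bps}.

\begin{thm}\label{thm:exp}
An algorithm with running time $T^{O(1/\delta^2)}\,\mathrm{poly}(d)$ has regret $O(kL+\sqrt{LT\log T}/\delta)$ on every valid instance.
\end{thm}

\begin{remark}
For constant $\delta$ this running time is polynomial. So Theorem~\ref{thm:main}(ii) does need the margin to shrink with $T$.
\end{remark}

\section{Future Work}

The hard contexts are independent, but their distribution is cryptographic. It is open whether the $T^{2/3}$ barrier also holds for Gaussian or uniform contexts. In addition, our tight dependence on $\delta$ uses contexts that are i.i.d.\ only within each of $J$ periods. A single distribution might allow a better dependence.

Our algorithm relies on the Perceptron's tolerance for noisy updates. We do not know whether every class with an efficient mistake-bounded learner admits a similar guarantee. Finally, we have not optimized the powers of $L$ or tested \bwp{} on search traffic, and both would matter in practice.

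\appendix

\section{Proof of Theorem~\ref{thm:exp}}
\label{app:exp}

Create one expert for each set of at most $\delta^{-2}$ rounds. The expert runs the Perceptron on the contexts, assumes that it errs in exactly those rounds, and predicts the resulting labels. There are $N\le(T+1)^{1/\delta^2}$ experts. On the true labels the Perceptron makes at most $\delta^{-2}$ mistakes~\cite{nov}, so some expert predicts the events exactly.

Let $q=\sqrt{L\ln N/T}$. Assume $q\le1/2$, since otherwise the bound is trivial. Give each expert weight $1$.

For a block $j>1$, let $I_j$ extend from the start of the last exploring block before $j$ to the end of $j$. An expert is \emph{flagged} at $j$ if it predicts an event in $I_j$. Call $j$ \emph{heavy} if the flagged experts hold at least half of the total weight, and \emph{light} otherwise.

The algorithm explores in block $1$. It is \emph{forced} to explore in any block that follows a heavy non-exploring block. In every other block it explores with probability $q$. After each exploring block $j>1$, it multiplies the weights of the flagged experts by $1-q$. If the incumbent changed, it also sets all other weights to zero.

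Let $A$ be the number of heavy exploring blocks. Every forced block is among them, because its interval contains that of the previous block and the weights have not changed. Let $A'$ be the number of light exploring blocks that change the incumbent. Blocks of these two kinds multiply the total weight by at most $1-q/2$ and $1/2$, respectively.

With probability at least $1-T\beta$, every exploring block with constant $p_t$ finds the best arm. Then the incumbent changes at $j$ only if $I_j$ contains an event, so the correct expert's weight is never set to zero. Each event lies in $I_j$ for at most two exploring blocks $j$. Hence
\[
(1-q)^{2k}\le N(1-q/2)^A\,2^{-A'},
\]
which gives $\E[A+A'/q]=O(k+\ln N/q)$.

Regret arises only in four kinds of blocks.
\begin{itemize}
\item Blocks with an event. There are at most $k$.
\item Exploring blocks. There are at most $1+\E A+qT/L$ in expectation.
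\item Heavy non-exploring blocks. There are at most $A+1$.
\item Light blocks with no event that start with a suboptimal incumbent. This condition is determined before the block's coin is tossed, and such a block contributes to $A'$ with probability at least $q/2$. So there are at most $2\,\E A'/q$ in expectation.
\end{itemize}
The regret is therefore $O(kL+qT+L\ln N/q)=O(kL+\sqrt{LT\log T}/\delta)$. \qed

\end{document}
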